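# The Unpopularity Factor of Weighted Random Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each of $n$ applicants has a positive voting weight and ranks $m\ge n$ items independently and uniformly at random. Itoh and Watanabe showed that with two weights, a popular matching may fail to exist until $m$ is of order $n^{4/3}$. We study how unpopular the best matching is when no popular matching exists. A matching is $\alpha$-popular if it never loses a weighted vote by a ratio larger than $\alpha$.

We prove that if $m\ge 10n$, then with high probability a 4-popular matching exists for every choice of weights, even weights that depend on the lists. The constant 4 is optimal, and we find the threshold for every smaller factor. There are explicit algebraic numbers $1=\alpha_2<\alpha_3<\cdots$ tending to 4 such that, for fixed $N\ge2$ and $n^{1+1/N}\ll m\ll n^{1+1/(N-1)}$, the best factor that can be guaranteed for all weights is exactly $\alpha_N$ with high probability. The weights $1,2,\ldots,n$ attain these values in the limit.

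For every $m\ge n$ and all weights chosen independently of the lists, we show that the factor $4\log^* n+O(1)$ is achievable with high probability. For $m=n$ and equal weights, the optimum is $\log^* n+O(1)$ with high probability.

**Key Words:** Weighted Popular Matchings, Unpopularity Factor, Random Preference Lists, Thresholds.

## 1 Introduction

Let $A$ be a set of $n$ applicants and $I$ a set of $m\ge n$ items. A *profile* $P$ gives each applicant a strict and complete preference list on $I$. Each $x\in A$ has a *weight* $w(x)>0$. A *matching* assigns distinct items to some of the applicants, and every applicant prefers any item to being unmatched. We write $\phi(\mathcal M',\mathcal M)$ for the total weight of the applicants who prefer $\mathcal M'$ to $\mathcal M$.

For $\alpha\ge1$, a matching $\mathcal M$ is *$\alpha$-popular* if
$$\phi(\mathcal M',\mathcal M)\le\alpha\,\phi(\mathcal M,\mathcal M')\qquad\text{for every matching }\mathcal M'.$$
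The 1-popular matchings are the *popular* matchings. The *least unpopularity factor* $U(P,w)$ is the smallest $\alpha\ge1$ for which an $\alpha$-popular matching exists. We also put
$$U^*(P)=\sup_w U(P,w).$$

These quantities can be large: identical lists and equal weights give $U=n-1$ for $n\ge2$. We study them for a *random profile*, whose lists are independent uniform permutations of $I$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$, and $a\ll b$ means $a=o(b)$.

### 1.1 Known Results

Abraham, Irving, Kavitha, and Mehlhorn [1] characterized popular matchings for equal weights and gave efficient algorithms for finding them. Mestre [8] extended this to arbitrary weights.

For a random profile with equal weights, Mahdian [5] located the threshold for existence at $m\approx1.42n$. Ruangwises and Itoh [10] treated incomplete lists, and [12] allows a matching to lose by an additive margin $\varepsilon n$. The closest work to ours is that of Itoh and Watanabe [3]. They proved that for two categories of linear size with weights $w_1\ge2w_2$, the threshold moves to $m\approx n^{4/3}$, and they asked for upper bounds with more categories. Thus weights can force almost all items to go unused. Their result leaves open whether the majority principle fails badly or only slightly when the supply is linear.

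The unpopularity factor is due to McCutchen [6], who showed that minimizing it is NP-hard. Its weighted version appears in [11]. For equal weights, Huang, Kavitha, Michail, and Nasre [2] gave an iterative algorithm whose number of iterations bounds the factor, and their simulations suggest that the factor is small on random profiles. The rigorous bounds known to us for $m=n$ are of order $\log n$. We know of no earlier bound on the factor for weighted random instances below the existence threshold.

### 1.2 Main Results

For $\alpha\ge1$, define $g=g_\alpha$ by
$$g(1)=1,\qquad g(s)=1+\frac1\alpha\max_{i+j=s,\ i,j\ge1}g(i)g(j)\quad(s\ge2).\tag{1}$$
For $N\ge2$, let $\alpha_N$ be the solution of $g_\alpha(N)=\alpha+1$. By Lemma 2.3, these numbers increase from $\alpha_2=1$ to the limit 4.

A sequence of weight functions, one for each $n$ and independent of the profile, is *spread* if the following holds. For any fixed $\varepsilon,a_1,\ldots,a_N>0$, there is a scale $c=c(n)>0$ such that each interval $[ca_i,(1+\varepsilon)ca_i]$ contains the weights of $\Omega(n)$ applicants. The weights $1,2,\ldots,n$ are spread. So, almost surely, are independent samples from the uniform distribution on $(0,1)$, or from an exponential or Pareto distribution.

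In the following statements $P$ is a random profile and $N\ge2$ is fixed.

**Theorem 4.1:** If $10n\le m\ll n^{1+1/(N-1)}$, then w.h.p. $U^*(P)\ge\alpha_N$. If in addition $w$ is spread, then w.h.p. $U(P,w)\ge\alpha_N-\varepsilon$ for each fixed $\varepsilon>0$.

**Theorem 5.1:** If $m\ge10n$, then $U^*(P)\le4$ with probability $1-O(n^2/m^3)$. If $m\gg n^{1+1/N}$, then w.h.p. $U^*(P)\le\alpha_N$.

These bounds match. Both $U^*(P)$ and, for spread weights, $U(P,w)$ converge in probability as follows.

| Number of items | Limit |
|---|---|
| $n^{3/2}\ll m$ | $\alpha_2=1$ |
| $n^{4/3}\ll m\ll n^{3/2}$ | $\alpha_3\approx1.325$, the real root of $\alpha^3=\alpha+1$ |
| $n^{5/4}\ll m\ll n^{4/3}$ | $\alpha_4=(1+\sqrt5)/2$ |
| $n^{1+1/N}\ll m\ll n^{1+1/(N-1)}$ | $\alpha_N$ |
| $10n\le m\le n^{1+o(1)}$ | $4$ |

So for spread weights, a superlinear supply as in [3] is needed for every fixed factor below 4, while $10n$ items suffice for the factor 4. The first row also gives an upper bound for any number of categories, although it need not be tight for a particular choice of weights.

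Our last result covers all $m\ge n$. Let $\log^*z$ be the number of applications of $\ln$ needed to bring $z$ to at most 1, and let
$$\Lambda(n,m)=\log^*\frac{m}{m-n+1}.$$

**Theorem 6.1:** Let $m\ge n$. For any weights chosen independently of $P$, w.h.p. $U(P,w)\le4\Lambda(n,m)+O(1)$. For equal weights, w.h.p. $U(P,w)=\Lambda(n,m)+O(1)$. The implied constants are absolute.

The analyses in [3, 5] rest on the fact that a popular matching offers each applicant only two possible items. This fails for $\alpha$-popular matchings in general. We instead cut the lists at items that nobody else can receive, and solve an extremal pricing problem on the resulting trees exactly.

## 2 Preliminaries

Given a matching $\mathcal M$, an applicant $x$ *envies* an item if $x$ prefers it to $\mathcal M(x)$. The *envy digraph* has an arc $x\to x'$ whenever $x$ envies $\mathcal M(x')$. We call $\mathcal M$ *efficient* if this digraph is acyclic and no unmatched item is envied. Since $m\ge n$, an efficient matching matches every applicant. Letting the applicants choose one after another always gives an efficient matching.

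The next lemma is a weighted form of McCutchen's description of the factor by pressures [6], together with the usual dual certificate.

**Lemma 2.1** *For $\alpha\ge1$, the following are equivalent.*

(a) *$\mathcal M$ is $\alpha$-popular.*

(b) *$\mathcal M$ is efficient, and every envy path $x_1\to\cdots\to x_k\to x$ satisfies $w(x_1)+\cdots+w(x_k)\le\alpha w(x)$.*

(c) *$\mathcal M$ matches every applicant, and there are prices $\pi:I\to[0,\infty)$ such that*

- (P1) *$\pi(p)=0$ for every unmatched item $p$;*
- (P2) *$\pi(\mathcal M(x))\le\alpha w(x)$ for every $x$;*
- (P3) *$\pi(p)\ge\pi(\mathcal M(x))+w(x)$ whenever $x$ envies $p$.*

**Proof:** Assume (a). An envied unmatched item or an envy cycle would give a change that somebody supports and nobody opposes, so $\mathcal M$ is efficient. Given an envy path, move each $x_i$ to the item of its successor and leave $x$ unmatched. Comparing this matching with $\mathcal M$ gives (b).

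Assume (b). Let $\pi(\mathcal M(x))$ be the largest value of $w(x_1)+\cdots+w(x_k)$ over envy paths $x_1\to\cdots\to x_k\to x$ with $k\ge0$. Give unmatched items price 0. Then (c) holds.

Assume (c), and let $\mathcal M'$ be any matching. Count being unmatched as price 0. By (P1),
$$\sum_x\bigl(\pi(\mathcal M'(x))-\pi(\mathcal M(x))\bigr)\le0.$$
The term of $x$ is at least $w(x)$ if $x$ prefers $\mathcal M'$, at least $-\alpha w(x)$ if $x$ prefers $\mathcal M$, and zero otherwise. This gives (a). ∎

**Definition 2.1** A *closed system* consists of a nonempty prefix $L_x$ of the list of each applicant $x$, such that the last item of each prefix occurs in no other prefix. The *conflict graph* of a family of prefixes is the bipartite graph that joins each $x$ to the items of $L_x$.

**Lemma 2.2** *For every closed system and every efficient matching $\mathcal M$, we have $\mathcal M(x)\in L_x$ for all $x$.*

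**Proof:** Order the applicants so that each envies only items held by earlier ones. If the claim holds for all applicants before $x$, then none of them holds the last item of $L_x$. Hence $x$ does not envy that item, and $\mathcal M(x)\in L_x$. ∎

**Lemma 2.3** *The function $g_\alpha(s)$ is strictly increasing in $s$, and $g_4(s)\le2$ for all $s$. The numbers $\alpha_N$ are well defined, strictly increasing, and tend to 4.*

**Proof:** The first two claims follow from (1) by induction. The value $g_\alpha(N)$ is continuous and nonincreasing in $\alpha$. For $N\ge2$, it is at least 2 at $\alpha=1$ and at most 2 at $\alpha=4$. So there is a unique solution $\alpha_N\in[1,4)$, and it strictly increases with $N$. For $\alpha<4$,
$$g(2s)\ge1+g(s)^2/\alpha\ge g(s)+1-\alpha/4.$$
Thus $g_\alpha$ is unbounded, and $\alpha_N>\alpha$ for large $N$. ∎

## 3 Characterization of the Worst Sparse Instances

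In this section we show that $\alpha_N$ is the exact worst case for conflict trees with $N$ applicants. We then describe the conflict graph of a random profile.

### 3.1 Pricing a Sparse Conflict Graph

Fix $\alpha\ge1$, the weights, and a closed system. Put $g(0)=0$ and $f(s)=g(s)/\alpha$. By (1), for $i,j\ge1$,
$$1+y\le g(i)\quad\Longrightarrow\quad1+f(j)(1+y)\le g(i+j).\tag{2}$$

Consider a component of the conflict graph with at most one cycle. If it is a tree, root it at a vertex that is not the last item of a prefix. Otherwise, regard all vertices of the cycle as roots. Direct the edges outside the cycle away from the roots. For a vertex $v$, let $T_v$ be the tree formed by $v$ and its descendants, and let $s(v)$ be the number of applicants in $T_v$.

For an item $q$, a *solution* of $T_q$ assigns to the applicants of $T_q$ distinct items from their prefixes, and gives nonnegative prices to the items of $T_q$. It must satisfy (P2) and (P3) for these applicants, and (P1) for all these items except possibly $q$. A *quote* for $q$ is a pair of nonnegative numbers $(\ell_q,h_q)$ with
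$$\ell_q\le f(s(q))\,h_q\tag{3}$$
and the following two properties.

- (Q1) For every $z\ge\ell_q$, some solution has $\pi(q)=z$ and leaves $q$ unassigned.
- (Q2) Some solution has $\pi(q)=h_q$, and it assigns $q$ unless $h_q=0$.

In words, an applicant outside $T_q$ may take $q$ at any price from $\ell_q$ upward. If none does, $q$ can be given the price $h_q$.

Suppose that all child items of an applicant $x$ have quotes. A number $y\ge0$ is a *safe bid* for $x$ if it lies in none of the open intervals $(h_q-w(x),\,\ell_q)$, where $q$ ranges over these items.

**Lemma 3.1** *Let $s=s(x)$. Then $x$ has a safe bid $y^-$ with $y^-+w(x)\le g(s)w(x)$. If $g(s)\le\alpha$, then $x$ also has a safe bid $y^+$ with*
$$y^-\le y^+\le\alpha w(x)\qquad\text{and}\qquad y^-+w(x)\le f(s)\,y^+.$$

**Proof:** Scale weights and prices so that $w(x)=1$. Start at $y=0$. As long as $y$ lies in the interval of some $q$, replace $y$ by $\ell_q$. Such an item has $\ell_q>0$, hence $s(q)\ge1$, and (3) gives $\ell_q\le f(s(q))(1+y)$. Since $y$ increases, each item is used at most once, and we stop at a safe bid $y^-$. By (2),
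$$1+y^-\le g\Bigl(1+\sum_{q\text{ used}}s(q)\Bigr)\le g(s).\tag{4}$$
Every item used has $\ell_q\le y^-$.

Now let $g(s)\le\alpha$, so that $y^-<\alpha$. Start at $z_0=\alpha$. As long as $z_{t-1}$ lies in the interval of some item $q_t$, put $z_t=h_{q_t}-1$. This sequence decreases. It never goes below $y^-$, because a step past $y^-$ would put $y^-$ inside an interval. The items $q_t$ are distinct, so we stop at a safe bid $y^+=z_k\in[y^-,\alpha]$. Since $\ell_{q_t}>y^-$, none of the $q_t$ was used in (4).

Put $f_t=f(s(q_t))\in(0,1]$, and define
$$F(z)=f_1\bigl(1+f_2(1+\cdots+f_k(1+z)\cdots)\bigr),$$
with $F(z)=z$ if $k=0$. Then $F(z)=F(0)+\lambda z$, where $F(0)\ge0$ and $\lambda=f_1\cdots f_k\in(0,1]$.

By (3) we have $z_{t-1}\le f_t(1+z_t)$, and hence $\alpha\le F(y^+)$. On the other hand, we may continue from the first inequality of (4) by applying (2) to $q_k,\ldots,q_1$. This gives $1+F(y^-)\le g(s)$. Since $g(s)=\alpha f(s)$ and $f(s)\le1$,
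$$\lambda(y^-+1)\le g(s)-1-F(0)+\lambda\le g(s)-F(0)\le f(s)\bigl(\alpha-F(0)\bigr)\le\lambda f(s)\,y^+.$$
Dividing by $\lambda$ completes the proof. ∎

We say that $x$ *plays* a safe bid $y$ if $x$ takes, at price $y$, its most preferred child item $q$ with $\ell_q\le y$. Such an item exists, because the last item of $L_x$ is a leaf and has $\ell_q=0$. We then use (Q1) for the item taken and (Q2) for the other child items. A child item $q'$ that $x$ envies has $\ell_{q'}>y$, so safety gives $h_{q'}\ge y+w(x)$. Thus (P3) holds for $x$ and all its child items.

**Lemma 3.2** *If $g(s(x))\le\alpha$ for every applicant $x$ in $T_q$, then $q$ has a quote.*

**Proof:** By induction, all items strictly below $q$ have quotes. So each child $x$ of $q$ has bids $y_x^-$ and $y_x^+$ as in Lemma 3.1. Call $x$ *interested* if every item $q'$ that it prefers to $q$ has $\ell_{q'}>y_x^+$.

Each child that is not interested plays $y_x^+$, and thereby receives an item that it prefers to $q$. If there is no interested child, then $(0,0)$ is a quote. This includes the case where $q$ is a leaf.

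Otherwise, let $a$ be an interested child that maximizes $y_a^-+w(a)$, and put
$$\ell_q=y_a^-+w(a),\qquad h_q=y_a^+.$$
Lemma 3.1 gives $\ell_q\le f(s(a))h_q$. This implies both (3) and $\ell_q\le h_q$.

For (Q1), each interested child $x$ plays $y_x^-$. Any price $\pi(q)\ge\ell_q$ then satisfies (P3) for these children.

For (Q2), the interested children other than $a$ do the same, while $a$ takes $q$ at price $h_q$. We use (Q2) for all child items of $a$. Every item $q'$ envied by $a$ has $\ell_{q'}>y_a^+$, so (P3) for $a$ follows from the safety of $y_a^+$. ∎

**Theorem 3.1** *Let $H$ be the conflict graph of a closed system of $P$, and let $N\ge2$.*

1. *If every component of $H$ is a tree with at most $N$ applicants, then $U^*(P)\le\alpha_N$.*
2. *If every component of $H$ has at most one cycle, then $U^*(P)\le4$.*

**Proof:** Fix any weights. We construct a matching and prices as in Lemma 2.1(c). Each $x$ is matched inside $L_x$ and so envies only items of $L_x$. We can therefore treat the components separately and give price 0 to all items outside $H$.

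(1) Let $\alpha=\alpha_N$. Root the tree at a centroid, that is, a vertex whose deletion leaves parts with at most half of the tree's applicants each. A leaf item is never a centroid. For $1\le s\le N/2$,
$$1+g(s)^2/\alpha\le g(2s)\le g(N)=\alpha+1,$$
and so $g(s)\le\alpha$. By Lemma 3.2, every item has a quote. If the root is an item, use (Q2). If it is an applicant $x$, let $x$ play $y^-$. This satisfies (P2), since $y^-\le(g(N)-1)w(x)=\alpha w(x)$.

(2) Let $\alpha=4$. Trees are covered by (1), so consider a component with a cycle. Since $g\le2$, every item has a quote with $h_q\ge2\ell_q$.

Let $x_1,\ldots,x_t$ be the applicants on the cycle, in cyclic order and with $x_t$ the heaviest. Write $w_i=w(x_i)$. We choose bids $y_i\in[w_i,4w_i]$ such that any two consecutive applicants $x_i,x_j$ are *separated*, meaning that $y_i+w_i\le y_j$ or $y_j+w_j\le y_i$.

- Put $y_1=w_1$.
- For $1<i<t$, put $y_i=w_i$ if $y_{i-1}\ge2w_i$. Otherwise put $y_i=4w_i$, which is at least $2y_{i-1}\ge y_{i-1}+w_{i-1}$.
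- Put $y_t=2w_t$ if $y_{t-1}\ge3w_t$. Otherwise put $y_t=4w_t\ge y_{t-1}+w_{t-1}$. In both cases $y_t\ge y_1+w_1$.

In order of decreasing bids, each $x_i$ takes, at price $y_i$, the first item $q$ of its prefix that has $\ell_q\le y_i$ and has not been taken. The last item of its prefix always qualifies. Use (Q1) for the items taken and (Q2) for the other items of these prefixes.

It remains to check (P3) when $x_i$ envies $q$. Suppose that another $x_j$ took $q$. Then $x_j$ is consecutive to $x_i$. Also $y_j\ge y_i$, since either $x_j$ chose earlier or $y_j\ge\ell_q>y_i$. Separation gives $y_j\ge y_i+w_i$. If no applicant on the cycle took $q$, then $\ell_q>y_i$, and $\pi(q)=h_q\ge2y_i\ge y_i+w_i$. ∎

### 3.2 Extremal Trees

Fix $N\ge2$ and $\alpha=\alpha_N$. For $s\le N$ we define a weighted family of lists $\Gamma_s$, with $s$ applicants and a root of weight 1.

The family $\Gamma_1$ has one applicant, whose list has one item. For $s\ge2$, choose $i+j=s$ attaining the maximum in (1). Take disjoint copies of $\Gamma_i$ and $\Gamma_j$, with roots $r$ and $r'$, and multiply all weights in $\Gamma_j$ by $g(i)/\alpha$. Put one new item $p$ at the front of the lists of both $r$ and $r'$. The root of $\Gamma_s$ is $r$.

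The family $\Gamma_N$ has $2N-1$ items and $3N-2$ list entries. Each list has length at most $N$ and ends in an item that occurs in no other list. The conflict graph is a tree.

**Theorem 3.2** *Suppose that a closed system of $P$ has a copy of $\Gamma_N$ as a component, and that $w$ is proportional to the weights of $\Gamma_N$ on this component. Then $U(P,w)\ge\alpha_N$.*

**Proof:** Suppose that $\mathcal M$ is $\beta$-popular with $\beta<\alpha$, and take prices $\pi$ from Lemma 2.1. By Lemma 2.2, every applicant is matched inside its prefix. We prove the following for each copy of a family $\Gamma_s$ used in the construction, with root $r$:
$$\text{if }\mathcal M(r)\text{ is an item of this copy, then }\pi(\mathcal M(r))+w(r)\ge g(s)w(r).$$

This is clear for $s=1$. For $s\ge2$, the item $p$ is the first choice of $r'$. It is therefore matched, and its holder is $r$ or $r'$. If $r'$ holds it, then $r$ holds an item of $\Gamma_i$ and envies $p$. Induction and (P3) give
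$$\pi(p)\ge g(i)w(r)=\alpha w(r')>\beta w(r'),$$
contrary to (P2). So $r$ holds $p$, while $r'$ holds an item of $\Gamma_j$ and envies $p$. Hence $\pi(p)\ge g(j)w(r')=(g(s)-1)w(r)$, as claimed.

For $s=N$ we obtain $\pi(\mathcal M(r))\ge\alpha w(r)$, again contrary to (P2). ∎

### 3.3 The Conflict Graph of a Random Profile

The *extension process* starts with the prefixes of length one. As long as the last item of some prefix occurs in another prefix, it extends the former prefix by one entry. If it stops, it has found a closed system. The following lemma holds simultaneously for all orders of the steps.

**Lemma 3.3** *Let $P$ be random and $m\ge10n$.*

1. *With probability $1-O(n^2/m^3)$, the process ends in a closed system in which every component has at most one cycle. A component with $k$ applicants then has at most $2k$ items and $3k$ edges.*
2. *W.h.p. every component has at most $\ln^2n$ applicants.*
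3. *If $N\ge2$ is fixed and $m\gg n^{1+1/N}$, then w.h.p. every component is a tree with at most $N$ applicants.*

**Proof:** A *pattern* on $k\ge2$ applicants gives each of them a nonempty sequence of distinct symbols, such that every symbol occurs at least twice and the incidence graph is connected. We identify patterns that differ only in the names of the symbols. A pattern with $s$ symbols and $e$ entries has *excess* $c=e-k-s+1$, which is its number of independent cycles. Since $e\ge2s$, we have $s\le k-1+c$. The pattern *occurs* if substituting distinct items for the symbols turns the sequences into prefixes of the lists.

During the process, an item of degree one is always the last entry of its prefix. Deleting these items from a component with at least two applicants therefore leaves a pattern that occurs and has the same cycles.

Let $c\le2$. Appendix A shows that on a given set of $k$ applicants,
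$$\#\{\text{patterns of excess }c\}\le(k+2c)!\,8^{k+2c}.\tag{5}$$
Expose the entries of a pattern one at a time. Exactly $e-s=k-1+c$ of them must repeat a specified earlier item. Each sequence has length at most $n+1$, so each repetition has conditional probability at most $1/(m-n)$. Put $\eta=8n/(m-n)$, and note that $\eta\le\min\{8/9,\,9n/m\}$. The expected number of occurring patterns with $k$ applicants and excess $c$ is at most
$$\binom nk\frac{(k+2c)!\,8^{k+2c}}{(m-n)^{k-1+c}}=O\bigl(k^4\eta^km^{1-c}\bigr).\tag{6}$$

Summing (6) over $k\ge2$ shows that a pattern of excess 2 occurs with probability $O(n^2/m^3)$. Suppose that none occurs. The process starts with stars and adds one edge at a time, so the first component with excess above 1 would have excess exactly 2. Hence every component has at most one cycle throughout. A component with $k$ applicants then has at most $k$ shared items and at most $k$ other items, and so at most $3k$ edges. In particular no list is exhausted, and the process stops. This proves (1).

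For (2), the sum of (6) over $c\le1$ and $k>\ln^2n$ is
$$O\Bigl(n\sum_{k>\ln^2n}k^4(8/9)^{k-1}\Bigr)=o(1).$$
For (3), sum (6) over $c=1$, $k\ge2$ and over $c=0$, $k>N$. The total is $O(n^2/m^2+n^{N+1}/m^N)=o(1)$. ∎

## 4 Lower Bounds for the Least Unpopularity Factor

As in [3], we find a small obstruction by the second moment method. Here we must also prevent all other applicants from receiving its items.

**Lemma 4.1** *Fix $N\ge2$ and $\delta>0$, and let $10n\le m\ll n^{1+1/(N-1)}$. Let $A_1,\ldots,A_N$ be given disjoint sets of at least $\delta n$ applicants each. Then w.h.p. some closed system has a copy of the lists of $\Gamma_N$ as a component, with its $i$-th applicant in $A_i$.*

**Proof:** Put $b=\lfloor\min\{\delta n,\ m/\ln^3n\}\rfloor$. Then $b^N\gg m^{N-1}$ and $b\ln^2n\ll m$. Choose $B_i\subseteq A_i$ of size $b$, and let $B=\bigcup_iB_i$. We expose the profile in three steps.

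First, run the extension process on $A\setminus B$ alone. These steps are also an initial part of a run on $A$. By Lemma 3.3, w.h.p. they end with a set $K$ of at most $2n$ items in use. Condition on such an outcome.

Second, expose the first $N$ entries of every list in $B$. For $v\in B_1\times\cdots\times B_N$, let $Z_v$ indicate that the lists of $v$ begin with a copy of $\Gamma_N$ whose items are outside $K$. Put $Z=\sum_vZ_v$. We have
$$\Pr[Z_v=1]=\Theta\bigl(m^{2N-1}/m^{3N-2}\bigr)=\Theta(m^{1-N}),$$
so $\mathbf E[Z]\to\infty$.

Disjoint tuples are independent. Suppose that $v'$ shares exactly $j\ge1$ applicants with $v$. Since $\Gamma_N$ is connected, we can expose the other $N-j$ applicants of $v'$ in an order in which each has an entry prescribed by an earlier list. Hence $\Pr[Z_{v'}=1\mid Z_v=1]=O(m^{j-N})$, and
$$\mathbf{Var}[Z]\le\mathbf E[Z]\sum_{j=1}^NO\bigl((b/m)^{N-j}\bigr)=O(\mathbf E[Z]).$$
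By Chebyshev's inequality, w.h.p. $Z\ge\mathbf E[Z]/2$.

Call a copy *spoiled* if one of its items is an exposed entry of an applicant of $B$ outside the copy. The expected number of spoiled copies is $O(b/m)\,\mathbf E[Z]$. By Markov's inequality, w.h.p. some copy is not spoiled. Fix one, and let $J$ be its set of items.

Third, continue the process on all of $A$. When an applicant outside $B$ is first extended in this step, its last item is shared with an applicant of $B$ or with an applicant extended earlier in this step. So all extensions take place in components that meet $B$. By Lemma 3.3, w.h.p. there are at most $3Nb\ln^2n=o(m)$ of them, and no prefix exceeds length $2n$. Up to these limits, each newly exposed entry lies in $J$ with conditional probability $O(1/m)$. Thus w.h.p. no final prefix outside the copy meets $J$.

These outside prefixes, together with the lists of the copy, form the required closed system. ∎

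**Theorem 4.1** *Fix $N\ge2$. If $10n\le m\ll n^{1+1/(N-1)}$, then w.h.p. $U^*(P)\ge\alpha_N$. If in addition $w$ is spread, then w.h.p. $U(P,w)\ge\alpha_N-\varepsilon$ for each fixed $\varepsilon>0$.*

**Proof:** The first claim follows from Lemma 4.1 and Theorem 3.2, by giving the copy the weights of $\Gamma_N$.

For the second, let $a_1,\ldots,a_N$ be the weights of $\Gamma_N$, and put $\gamma=\varepsilon/4$. Since $w$ is spread, there are a scale $c$ and sets $A_i$ of size $\Omega(n)$ whose weights lie in $[ca_i,(1+\gamma)ca_i]$. After shrinking these sets by a constant factor, we may assume that they are disjoint. Apply Lemma 4.1, and obtain $w'$ from $w$ by lowering the weights in the copy to the values $ca_i$.

Since $w'\le w\le(1+\gamma)w'$, a matching that is $\beta$-popular for $w$ is $(1+\gamma)\beta$-popular for $w'$. Theorem 3.2 now gives $U(P,w)\ge\alpha_N/(1+\gamma)\ge\alpha_N-\varepsilon$. ∎

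## 5 Upper Bounds for the Least Unpopularity Factor

The extension process does not involve the weights. A single event therefore gives an upper bound for all weight functions.

**Theorem 5.1** *If $m\ge10n$, then $U^*(P)\le4$ with probability $1-O(n^2/m^3)$. If $N\ge2$ is fixed and $m\gg n^{1+1/N}$, then w.h.p. $U^*(P)\le\alpha_N$.*

**Proof:** The first claim follows from Lemma 3.3(1) and Theorem 3.1(2). The second follows from Lemma 3.3(3) and Theorem 3.1(1). ∎

Combining Theorems 4.1 and 5.1 with Lemma 2.3 gives the following.

**Corollary 5.1** *Let $m\ge10n$, let $w$ be spread, and fix $N\ge2$.*

1. *If $n^{1+1/N}\ll m\ll n^{1+1/(N-1)}$, then w.h.p. $U^*(P)=\alpha_N$, and $U(P,w)\to\alpha_N$ in probability.*
2. *If $m\le n^{1+o(1)}$, then $U^*(P)$ and $U(P,w)$ tend to 4 in probability.*
3. *Fix $\alpha\in[\alpha_N,\alpha_{N+1})$. An $\alpha$-popular matching exists with probability $1-o(1)$ if $m\gg n^{1+1/N}$, and with probability $o(1)$ if $m\ll n^{1+1/N}$.*

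## 6 Bounds for Instances with Few Spare Items

We now allow any $m\ge n$, and write $\sigma=m-n$. The *depth* of an efficient matching is the largest number of applicants on an envy path. For equal weights, Lemma 2.1 shows that an efficient matching is $\alpha$-popular exactly when its depth is at most $\alpha+1$.

We use the following case of the bounded differences inequality [7].

(BD) If a function of at most $m$ independent variables changes by at most 2 when one variable changes, then it is within $m^{2/3}$ of its mean except with probability $2\exp(-m^{1/3}/2)$.

**Lemma 6.1** *There is an absolute constant $C$ such that for all $1\le n\le m$, with probability at least $1-Cn/m^2$, a random profile has an efficient matching of depth at most $\Lambda(n,m)+C$.*

The idea is to keep linearly many applicants competing for the last few items, so that the number of remaining items falls at a tower rate. A similar effect drives the load balancing algorithm of Lenzen and Wattenhofer [4]. The unsuccessful competitors are absorbed by a structure modeled on Montgomery's robustly matchable bipartite graphs [9].

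**Proof:** If $m\ge10n$, then Theorem 5.1 with equal weights gives depth at most 5. So assume that $n>m/10$. We may assume that $m$ is large, and it suffices to fail with probability $O(1/m)$.

We maintain a set $R$ of remaining items, initially $I$, and remove items from it in stages. The basic stage is a *round*. Each participant points to its favorite item of $R$. Every item pointed to is removed and awarded to one of the applicants pointing to it, chosen by new independent random priorities.

Call an applicant *fresh* if all we have exposed about its list are favorites in earlier sets $R$, and these favorites have been removed. By symmetry, given the history, the orders of the fresh applicants on $R$ are independent and uniform. Fresh participants of a round stay fresh, whether they win or lose.

*Clearing.* Let $X$ be a set of fresh applicants with $|R|-|X|\ge\varepsilon m$, for a constant $\varepsilon>0$. We match $X$ as follows. While $|X|>\varepsilon m/10$, play a round with $X$ and delete the winners from $X$. This preserves $|R|-|X|$. The expected number of winners is
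$$|R|\bigl(1-(1-1/|R|)^{|X|}\bigr)\ge|X|/2,$$
so by (BD) there are at least $|X|/3$ of them. After $O(1)$ rounds we have $|R|\ge10|X|$. Theorem 5.1 then gives, with probability $1-O(1/m)$, an efficient matching of $X$ into $R$ of depth at most 5. We remove its matched items as one stage.

*Step 1: forming teams.* Put $d=2500$. Play $d$ rounds, each with all applicants who have not yet won. A *captain* is an applicant that, in each of these rounds, pointed to the same item as exactly one other applicant and lost. We call these $d$ winners its *rivals*. A captain and its rivals form a *team*, and different teams are disjoint. Any one rival can later be released by passing its item to the captain, who also pointed to that item.

Let $a_j$ be the number of applicants that satisfy the condition for a captain in the first $j$ rounds, so $a_0=n$. If the next round has $u$ participants and $v$ items, then $a_j\le u\le v\le m$. Each of the $a_j$ candidates survives with probability
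$$\frac12\cdot\frac{u-1}{v}\Bigl(1-\frac1v\Bigr)^{u-2}\ge\frac{a_j-1}{2em}.$$
Changing one applicant's choice and priority changes $a_{j+1}$ by at most 2. By (BD), $a_d=\Omega(m)$. Keep exactly $40k$ teams, where $k=\Omega(m)$, and dissolve the others. All winners keep their items for now.

*Step 2: clearing the others.* Clear all applicants who have no item, except the $40k$ captains. Now $|R|=40k+\sigma$. If $\sigma\ge k$, clear the captains as well and skip Steps 3 and 4. From now on assume that $\sigma<k$.

*Step 3: reserving items.* Split the teams into sets $D_1$ and $D_2$ of size $20k$, and fix $J\subseteq R$ of size $30k$. Expose each rival's favorite item in $R$, and join each team to the favorites of its rivals. The captains stay fresh. Since $|R|\le41k$, the following holds except with probability $2^{81k}e^{-dk/41}\le e^{-k}$:
$$\text{there is an edge between any }k\text{ teams and any }k\text{ items of }R.\tag{7}$$

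Apply the following deletions for as long as possible, counting only undeleted vertices.

- Delete a set $X$ of at most $k$ teams that has fewer than $|X|$ neighbors in $J$.
- Delete from $J$ a set $Y$ of at most $k$ items that has fewer than $|Y|$ neighbors in $D_1$.

We claim that fewer than $k$ teams and fewer than $k$ items are deleted. Otherwise, consider the first time that one of the two deleted sets reaches size $k$. It has size less than $2k$, and the other has size less than $k$. It therefore has fewer than $3k$ neighbors in the original $J$ or the original $D_1$, respectively. This contradicts (7).

Let $D_1,D_2,J$ now denote what survives, and put $\kappa=|D_1|+|D_2|-|J|$. Then $9k\le\kappa\le11k$. We claim that
$$\text{every }D\text{ with }D_1\subseteq D\subseteq D_1\cup D_2\text{ and }|D|=|J|\text{ has a perfect matching to }J.\tag{8}$$
Hall's condition holds for sets $X\subseteq D$ with $|X|\le k$, because the deletions have stopped. If $|X|>k$, let $Y$ be the set of items of $J$ with no edge to $X$. By (7), $|Y|<k$. So $Y$ has at least $|Y|$ neighbors in $D_1\setminus X$, and $|X|\le|D|-|Y|=|J\setminus Y|$. This proves (8).

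Remove $J$ from $R$ as one stage. Its holders will be chosen later. At least $10k$ items remain, so we can clear the captains of the deleted teams. After that, $|R|=\kappa+\sigma\le12k$.

*Step 4: assigning the last items.* Play rounds with those captains of $D_2$ who have not yet won, until $\kappa$ of them have won. In the last round, award and remove only as many items as are needed. Every round has at least $|D_2|-\kappa=|J|-|D_1|\ge9k$ participants.

Suppose that a round starts with $v$ items, and put $\theta=9k/v\ge3/4$. By (BD), the number $v'$ of items not pointed to satisfies
$$v'\le ve^{-\theta}+m^{2/3}.$$
Suppose first that $v'\le3m^{2/3}$. If another round is needed, then all remaining items are pointed to in it, except with probability $m\exp(-3k/m^{2/3})$. That round is then the last.

If instead $v'>3m^{2/3}$, then $v'\le\frac32ve^{-\theta}$, and the next value of $\theta$ is at least $\frac23\theta e^\theta$. After three such rounds $\theta\ge3/2$, and each further such round takes $\theta$ to at least $e^\theta$. A round is played only if $v\ge\sigma+1$, which implies $\theta\le m/(\sigma+1)$. So Step 4 has at most $\Lambda(n,m)+O(1)$ rounds.

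Finally, apply (8) to the teams of $D_1\cup D_2$ whose captains have no item. In each such team, the item of $J$ goes to a rival whose favorite it was, and the captain takes that rival's earlier item.

*The depth.* All applicants are now matched, and the matched items are exactly the removed ones. Consider an item removed in a round or as part of $J$. Its holder prefers it to all other items present at the start of that stage, and so envies only items removed earlier. In the last stage of a clearing there may also be envy within the stage, but it is acyclic and has depth at most 5. Hence the matching is efficient and has depth at most $\Lambda(n,m)+O(1)$. The failure probabilities sum to $O(1/m)$. ∎

**Theorem 6.1** *Let $m\ge n$. For any weights chosen independently of $P$, w.h.p. $U(P,w)\le4\Lambda(n,m)+O(1)$. For equal weights, w.h.p. $U(P,w)=\Lambda(n,m)+O(1)$. The implied constants are absolute.*

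**Proof:** Write $\Lambda=\Lambda(n,m)$. For equal weights, the upper bound follows from Lemma 6.1.

For general weights, scale the largest weight to 1 and let $B_i=\{x:2^{-i-1}<w(x)\le2^{-i}\}$ for $i\ge0$. Match the nonempty classes in order of increasing $i$, each by an efficient matching of least depth on the items left by the earlier classes. Suppose that a class has $b$ applicants and finds $r$ items. Its lists on these items are independent and uniform. Also $r-b\ge\sigma$, so $\Lambda(b,r)\le\Lambda$. By Lemma 6.1, its depth is at most $\Lambda+C$ except with probability $Cb/r^2$. If $r\le\Lambda$, this bound on the depth always holds.

Thus a class can fail only if $r\ge\rho:=\max\{\Lambda,\sigma\}$. Note that $\rho\to\infty$, since $\Lambda\to\infty$ when $\sigma\le\sqrt m$. The intervals $(r-b,r]$ of different classes are disjoint, so the total failure probability is at most
$$C\sum_{j\ge1}\max\{j,\rho\}^{-2}=O(1/\rho)=o(1).$$

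An applicant envies only items held in its own class or in a heavier one, and the combined matching is efficient. An envy path ending at $x\in B_i$ uses only classes $B_j$ with $j\ge i$, and at most $\Lambda+C$ applicants from each. Its weight is at most
$$(\Lambda+C)\sum_{j\ge i}2^{-j}\le4(\Lambda+C)\,w(x).$$
Lemma 2.1 gives the upper bound.

For the lower bound, let all weights be 1, so that $u=U(P,w)$ is an integer. The proof of Lemma 2.1 gives a matching with prices in $\{0,\ldots,u\}$. Let $S_0=I$, and obtain $S_{j+1}$ from $S_j$ by removing the favorite in $S_j$ of every applicant.

Suppose that all prices in $S_j$ are at most $u-j$. By (P3), a matched item of $S_j$ with price $u-j$ is its holder's favorite in $S_j$, and so is not in $S_{j+1}$. By induction and (P1), all prices in $S_u$ are 0, and $S_{u+1}$ contains only unmatched items. Hence $|S_{u+1}|\le\sigma$.

Put $\theta_j=m/|S_j|$, with the value $\infty$ if $S_j$ is empty, and let
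$$z=\min\{m/(\sigma+1),\ (\ln m)/10\}.$$
Then $\theta_0=1$ and $\theta_{u+1}>z$. All applicants stay fresh while the sets $S_j$ are generated. So if $\theta_j\le z$ and $m$ is large, the conditional mean of $|S_{j+1}|$ is
$$|S_j|(1-1/|S_j|)^n\ge|S_j|e^{-2\theta_j}\ge2m^{2/3}.$$
By (BD) and a union bound over at most $m$ steps, w.h.p. $\theta_{j+1}\le2\theta_je^{2\theta_j}$ whenever $\theta_j\le z$. This implies $6\theta_{j+1}\le e^{6\theta_j}$. Thus $\log^*(6\theta_j)$ grows by at most 1 per step until $\theta_j$ exceeds $z$, and
$$u\ge\log^*z-O(1)\ge\Lambda-O(1).\qquad∎$$

Since $m/(m-n+1)\le n$, the upper bound is at most $4\log^*n+O(1)$ for every $m\ge n$. It is a constant whenever $m\ge(1+\varepsilon)n$ for a fixed $\varepsilon>0$.

## 7 Concluding Remarks

We have shown that 4 is the smallest unpopularity factor that a linear supply of items guarantees w.h.p. for all weights. For spread weights and $m\ge10n$, each fixed factor in $[\alpha_N,\alpha_{N+1})$ has threshold $n^{1+1/N}$ (Theorems 4.1 and 5.1). With no spare items, the worst factor over weights chosen independently of the lists has order $\log^*n$ (Theorem 6.1).

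Two constants remain open. We have not optimized the 10 in the condition $m\ge10n$, and we do not know the smallest ratio $m/n$ at which the factor 4 holds for all weights. We also do not know whether the coefficient 4 in Theorem 6.1 can be lowered to 1, its value for equal weights.

## A Proof of Inequality (5)

First let $c=0$. Define a *planted tree* on labeled applicants recursively. It consists of a root applicant, a sequence of $j\ge0$ symbols, a mark in one of the $j+1$ gaps of this sequence, and a nonempty set of planted trees attached to each symbol. The mark records the position of the parent symbol. Given a pattern of excess 0, root it at its first applicant and mark the first gap of the root. Different patterns give different planted trees.

Let $a_h$ be the sum of $8^{-k}/k!$ over all $k\ge1$ and all planted trees on $\{1,\ldots,k\}$ with at most $h$ levels of applicants. Then $a_0=0$, and the product and set rules for exponential generating functions give
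$$a_{h+1}=\frac18\sum_{j\ge0}(j+1)(e^{a_h}-1)^j=\frac1{8(2-e^{a_h})^2}$$
whenever $a_h<\ln2$. Since $(2-e^{1/4})^2>1/2$, induction gives $a_h\le1/4$ for all $h$. So there are at most $k!\,8^k$ planted trees on $k$ given applicants. This proves (5) for $c=0$.

For $c\ge1$, choose an edge $(x,p)$ on a cycle of the pattern. Replace $p$ in the sequence of $x$ by a new symbol $p'$, and add two new applicants with sequences $(p)$ and $(p')$. The result is a pattern on $k+2$ applicants with excess $c-1$. The original pattern is recovered by identifying the symbols of the two new applicants and then deleting these applicants. This map is therefore injective, and (5) follows by induction on $c$. ∎
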